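# NONPARAMETRIC ESTIMATION OF HOMOGENEOUS FUNCTIONS WITH UNKNOWN DEGREE, UNKNOWN VARIANCE, AND UNBOUNDED REGRESSORS

Claude

*Autonomous unpublished manuscript*

Let $y=f(x)+\varepsilon$ with $\mathbb E(\varepsilon|x)=0$, where $f$ is homogeneous, twice continuously differentiable, and positive at a point $x_0$. We estimate $f(x_0)$ when the conditional variance is unknown, only a bound on the degree is known, and the regressors may be unbounded. We assume $2+\gamma$ error moments, uniform continuity of the log variance in log scale along the ray through $x_0$, and regularity conditions on the distribution of scale near that ray.

Given a curvature bound, our estimator has maximal mean squared error, conditional on the regressors, asymptotically no larger than that of the best linear estimator that knows the degree and the variance. It is within a factor $5/4$ of the best such estimator of any kind. We determine the minimax rate, which can be faster than $n^{-1/2}$. If the errors are Gaussian or an information integral is finite, we also attain the shortest possible asymptotic length of an equal-tailed, fixed-length confidence interval. If the integral is finite and the distribution of scale varies continuously with direction, a feasible local linear estimator attains the variance bound of Tripathi and Kim (2003).

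## 1. INTRODUCTION

Profit, cost, and production functions are often homogeneous, and this restriction removes one dimension from a nonparametric regression. Tripathi and Kim (2003), henceforth TK, derived the limit distributions of two local linear estimators that impose it, a "direct" one and a "projection based" one. They took the degree $r$ as known and the support of the regressors as compact. Each estimator is the better one under a particular form of heteroskedasticity. TK also showed that inverse variance weights are optimal among weighted local linear estimators, and they suggested estimating these weights without analyzing the resulting procedure. For related work on homothetic models, see Lewbel and Linton (2007).

In this paper we strengthen their results in three ways. The conditions are listed in Section 2.

First, we attain their optimal variance with an estimator that knows neither the variance function nor the degree (Theorem 3.1). This requires a finite information integral and a continuity condition on the design. The bias is unchanged, so the estimator is asymptotically at least as good as both of theirs and every linear combination of the two.

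Second, we compare with all estimators, not only weighted local linear ones. Given a bound on the curvature of $f$, we match the linear minimax risk of an oracle that knows the degree and the variance, and we come within $5/4$ of its unrestricted minimax risk (Theorem 4.1). For equal-tailed intervals of fixed length the factor is one, provided that the errors are Gaussian or the information integral is finite (Theorem 4.2). These comparisons are conditional on the regressors.

Third, we remove compactness and find that it affects the rate. Under homogeneity, a very large firm can reveal $f$ along its ray almost without error. One equation gives the minimax rate for every distribution of scale that we allow. With two regressors, constant returns, homoskedastic errors, and Zipf distributed scale, the rate is $n^{-2/3}$ in place of $n^{-2/5}$. Not knowing the degree costs nothing even then.

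Adaptation to unknown heteroskedasticity goes back to Carroll (1982) and Robinson (1987). The closest nonparametric result we know is that of Efromovich (2013). He obtains the sharp integrated risk for a univariate regression whose variance depends on auxiliary covariates, and his bound involves the same conditional mean of the inverse variance that appears in TK and here. In his model the covariates are bounded, the variance is bounded away from zero and infinity, and no degree has to be estimated. Linton and Xiao (2019) study gains from weighting in time series. Young, Shah, and Samworth (2026) adapt to the shape of a smooth error density, which we do not attempt.

We borrow several tools. Choosing weights to minimize maximal risk, and the duality behind this choice, are due to Sacks and Ylvisaker (1978), Ibragimov and Khas'minskii (1985), and Donoho (1994). Armstrong and Kolesár (2018) and Imbens and Wager (2019) give feasible versions for regression discontinuity designs. Our variance estimator uses pseudo-residuals as in Gasser, Sroka, and Jennen-Steinmetz (1986). It forms them from unusually close observations, as do Shen, Gao, Witten, and Han (2020) and Dobriban, Mukherjee, Robins, and Wang (2026), and combines them by the median of blocks (Nemirovsky and Yudin, 1983). Our contribution is to show that the oracle can be matched when the noise levels in the smoothing window are unknown, need not be bounded away from zero or infinity, and depend on an unknown degree.

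Section 2 states the assumptions and Section 3 constructs the estimators. Section 4 contains the optimality results, Section 5 gives examples, Section 6 discusses the numeraire and some limitations, and Section 7 concludes. Proofs are in the Appendixes.

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For an interval $I$, the set $I^u$ consists of the points within distance $u$ of $I$. The sample of regressors is $\mathbb X=(x_1,\dots,x_n)$. The relation $A_n\asymp_pB_n$ means that $A_n/B_n$ and $B_n/A_n$ are bounded in probability. Limits are taken as $n\to\infty$, with the degree, the variance function, and the law of $x$ held fixed.

## 2. THE SETUP

Let $x\in\mathbb R^{d+1}$ with $d\ge1$, and fix $x_0\neq0$. Choose an invertible linear map $x\mapsto(t,\zeta)\in\mathbb R\times\mathbb R^d$ that sends $x_0$ to $(1,0)$. When $t>0$, we call $v=\log t$ the log scale and $w=\zeta/t$ the direction. TK's coordinates are the case in which $t=x_{d+1}/x_{d+1,0}$ and $w$ is the vector of ratios $x_i/x_{d+1}$, centered at its value at $x_0$.

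Only observations in a cone $\mathcal C=\{t>0,\ |w|\le b_0\}$ are used, where $b_0>0$ may be small. On $\mathcal C$, homogeneity means that $f(x)=e^{rv}\beta(w)$, and the target is $f(x_0)=\beta(0)$. Let $\sigma^2(v,w)=\operatorname{var}(\varepsilon|x)$ and $\xi=\varepsilon/\sigma$, and define

$$\tau(v,w)=e^{-rv}\sigma(v,w),\qquad \tau_0(v)=\tau(v,0),\qquad Z_j(r')=e^{-r'v_j}y_j .$$

With $\tau_j=\tau(v_j,w_j)$, the model becomes

$$Z_j(r)=\beta(w_j)+\tau_j\xi_j. \tag{1}$$

Fix $L>0$, $M\ge3$, and $\gamma\in(0,2]$, and let

$$\Phi=\{\phi\in C^2(\mathbb R^d):\sup|\nabla^2\phi|\le L\},\qquad \mathcal B=\{\beta\in\Phi: M^{-1}\le\beta(0)\le M,\ |\nabla\beta(0)|\le M\}.$$

**Assumption 2.1.** The pairs $(y_j,x_j)$ are i.i.d., $\beta\in\mathcal B$, and $|r|\le\bar r$ for a known $\bar r$. Also, $\mathbb E(\xi|x)=0$ and $\mathbb E(|\xi|^{2+\gamma}|x)\le M$.

**Assumption 2.2.** The function $\sigma$ is positive on $\mathcal C$, and

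$$\sup\{|\log\sigma(v',w)-\log\sigma(v,0)|:\ v\in\mathbb R,\ |v'-v|\le u,\ |w|\le u\}\to0\quad\text{as }u\downarrow0.$$

**Assumption 2.3.** On $\mathcal C$, the law of $(v,w)$ is $\nu_w(dv)\,dw$. The measure $\nu=\nu_0$ is nonzero, and $\int e^{c_0|v|}d\nu<\infty$ for some $c_0>0$. There is a $C_0$ such that, for all intervals $I$ and all $|w|\le b_0$,

$$\nu_w(I)\le C_0\,\nu(I^{C_0|w|}),\qquad \nu(I)\le C_0\,\nu_w(I^{C_0|w|}).$$

**Assumption 2.4.** There are $c_1,C_1>0$ such that, for all $u\in\mathbb R$,

$$\nu\{|v-u|\le c_1\}\le C_1\,\nu\{2c_1\le|v-u|\le C_1\}.$$

Assumption 2.2 imposes no rate of smoothness. It covers any positive continuous $\sigma$ on a compact support with $t$ bounded away from zero, after extending $\sigma$ off the support. It also covers $\sigma=t^{r_\sigma}\psi(w)$ for any $r_\sigma$ and any positive $\psi$ continuous at zero. TK rank their estimators in the cases $r_\sigma=0$ and $r_\sigma=r$.

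Assumption 2.3 says that neighboring directions have comparable distributions of scale, and that $t$ and $1/t$ have a moment of some positive order. The enlargement of $I$ lets the support move with $w$. The assumption holds, for instance, if $x$ has a density bounded above and below on a compact convex subset of $\{t>0\}$ with $x_0$ in its interior.

Assumption 2.4 supplies the variation in scale that identifies $r$. For bounded support it says only that $\nu$ is not a point mass. It also holds if $\nu$ has a density that is monotone far out in each tail. If $r$ is known, put $\hat r=r$ in what follows. Then Assumption 2.4 is not needed, and the restriction on $\beta(0)$ can be relaxed to $|\beta(0)|\le M$.

The information integral is

$$J=\int\tau_0^{-2}\,d\nu\in(0,\infty].$$

It equals the density of $w$ at zero times $\mathbb E(t^{2r}/\sigma^2\,|\,w=0)$. We speak of the *regular case* when $J<\infty$ and $\nu_w\to\nu$ weakly as $w\to0$.

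## 3. ESTIMATION

We begin with the rate that one should expect. In telling apart two values of $\beta$ at distance $\delta$, observation $j$ is worth about $\min(1,\delta^2/\tau_j^2)$. The cap appears because even a noiseless observation is only one observation. A bump in $\Phi$ of height $a^2$ has width of order $a$ and covers about $na^d$ observations. We therefore define $a_n$ and $\delta_n$ by

$$\Lambda(\delta)=\int\min\{1,\delta^2/\tau_0^2\}\,d\nu,\qquad na_n^d\,\Lambda(a_n^2)=1,\qquad\delta_n=a_n^2. \tag{2}$$

The solution is unique because $a^d\Lambda(a^2)$ increases continuously from zero to infinity. This heuristic is a Hellinger modulus calculation in the manner of Donoho and Liu (1991). The estimators do not use $a_n$.

To imitate an oracle we must learn $r$ with error much smaller than $\delta_n$, and we must learn noise levels as small as $\delta_n$. Residuals from a preliminary fit are contaminated at exactly this order. However, the sample contains many windows of width $a_n$, and in some of them a few observations lie much closer together than $a_n$. Contrasts among those observations are accurate enough.

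Put $\ell=\log n$, $b=\ell^{-2}$, and $K=\lceil\ell^2\rceil$. The observations with $b<|w_j|\le2b$ form the *pilot sample*. Those in $\mathcal E=\{j:|w_j|\le b\}$ are reserved for the final fit. For integers $|k|\le\ell^3$, define the cells and their neighborhoods

$$I_k=[k/\ell,(k+1)/\ell),\qquad A_k=\{v:|v-k/\ell|\le3/\ell\}.$$

Let $g\in\{2^{-1},\dots,2^{-K}\}$. A *$(k,k',g)$-cluster* consists of $d+2$ distinct pilot observations. One is the apex $i$, with $v_i\in A_k$. The others are the base points $j$, with $v_j\in A_{k'}$ and $|w_j-w_i|\le g$. We require that $w_i=\sum_j\lambda_jw_j$ be a convex combination of the base points.

For each triple $(k,k',g)$, select a maximal family of disjoint clusters greedily in the order of their indices, and let $N(k,k',g)$ be its size. The triple is *usable* if $N\ge K^2$. In that case divide the family into $K$ blocks of $\lfloor N/K\rfloor$ clusters and discard the remainder. All of this depends only on $\mathbb X$.

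*The degree.* Let $U_l(r')$ and $W_l(r')$ be the averages over block $l$ of $Z_i(r')$ and $\sum_j\lambda_jZ_j(r')$. Accept $r'\in[-\bar r,\bar r]$ if, for every usable triple, each of the inequalities

$$(1+\ell g^2)U_l(r')\ge W_l(r'),\qquad(1+\ell g^2)W_l(r')\ge U_l(r') \tag{3}$$

holds in at least $K/4$ blocks. Let $\hat r$ be the smallest accepted value, or zero if none is accepted.

*The noise levels.* For each $k$, take the smallest $g$ for which $(k,k,g)$ is usable. In each block compute the root mean square of the contrasts

$$\Big\{Z_i(\hat r)-\sum_j\lambda_jZ_j(\hat r)\Big\}\Big/\Big(1+\sum_j\lambda_j^2\Big)^{1/2}. \tag{4}$$

Let $\hat s_k$ be the median of these $K$ numbers plus $\ell g^2$. For $j\in\mathcal E$ with $v_j\in I_k$, put $\hat\tau_j=\hat s_k$. If no such estimate exists, put $\hat\tau_j=\infty$, so that the observation gets no weight.

Our first estimator is local linear:

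$$(\hat f_{\rm ll},\widehat{\nabla\beta})=\operatorname*{argmin}_{(\theta_0,\theta_1)\in\mathbb R\times\mathbb R^d}\ \sum_{j\in\mathcal E}\hat\tau_j^{-2}\{Z_j(\hat r)-\theta_0-\theta_1'w_j\}^2\,\mathcal K(w_j/h).$$

**Assumption 3.1.** $\mathcal K$ is a continuous, compactly supported density with $\mathcal K(-u)=\mathcal K(u)$. The bandwidth satisfies $nh^d\to\infty$ and $nh^{d+4}=O(1)$.

Write $\bar u=(1,u')'$ and $\Gamma_i=\int\bar u\bar u'\,\mathcal K^i(u)\,du$.

**THEOREM 3.1.** *Let Assumptions 2.1–2.4 and 3.1 hold. In the regular case, for each fixed $\beta$ and error law,*

$$\sqrt{nh^d}\begin{bmatrix}\hat f_{\rm ll}-f(x_0)-\frac{h^2}{2}\int u'\nabla^2\beta(0)u\,\mathcal K(u)\,du\\[2pt] h\{\widehat{\nabla\beta}-\nabla\beta(0)\}\end{bmatrix}\xrightarrow{d}\mathrm N\big(0,\ J^{-1}\Gamma_1^{-1}\Gamma_2\Gamma_1^{-1}\big).$$

In our notation, Lemmas 3.1 and 3.2 of TK give the same limit with $1/J$ replaced by

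$$\mathcal V(\pi)=\int\pi^2\tau_0^2\,d\nu\Big/\Big(\int\pi\,d\nu\Big)^2. \tag{5}$$

Here $\pi(v)=e^{2rv}$ for the projection based estimator and $\pi(v)=1$ for the direct one. By the Cauchy–Schwarz inequality, $\mathcal V(\pi)\ge1/J$, strictly unless $\pi\tau_0^2$ is constant $\nu$-almost everywhere. The variance $J^{-1}\int\mathcal K^2$ of $\hat f_{\rm ll}$ is the infeasible bound in their equation (10).

## 4. COMPARING FEASIBLE AND ORACLE ESTIMATORS

We now let the data choose the weights, and we allow $J=\infty$. For $\omega=(\omega_j)_{j\in\mathcal E}$, define

$$B(\omega)=\sup_{\phi\in\Phi}\Big|\sum_j\omega_j\phi(w_j)-\phi(0)\Big|,\qquad\hat V(\omega)=\Big(\sum_j\omega_j^2\hat\tau_j^2\Big)^{1/2},$$

with $0\cdot\infty=0$. Fix $q\in(0,1/2)$, and let $z$ be the upper $q$ quantile of $\mathrm N(0,1)$. Consider the convex criteria

$$\hat Q_1=(B^2+\hat V^2)^{1/2},\qquad\hat Q_2=B+z\hat V.$$

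Let $\hat\omega^{(i)}$ minimize $\hat Q_i$ subject to $\sum_j|\omega_j|\le\ell$, with ties resolved by least Euclidean norm. Define $\hat f_i$ as $\sum_j\hat\omega_j^{(i)}Z_j(\hat r)$ truncated to $[-\ell,\ell]$, and let $\hat\Delta=\hat Q_2(\hat\omega^{(2)})$. Apart from $q$, the only inputs are $L$ and $\bar r$.

The benchmarks belong to an oracle that knows $r$, $\sigma$, the law of $x$, and the values of $f$ outside $\mathcal C$, and that faces Gaussian errors. Let

$$R_n^{\rm all}=\inf_{\check f}\sup_{\beta\in\mathcal B}\mathbb E[\{\check f-f(x_0)\}^2|\mathbb X],$$

where $\check f$ ranges over all oracle estimators. Define $R_n^{\rm lin}$ in the same way using only estimators that are affine in the responses. Gaussian errors satisfy Assumption 2.1, so $R_n^{\rm all}$ is also a lower bound for the full model. Below, $\sup_{\beta,\xi}$ denotes the supremum over all $\beta$ and all error laws allowed by that assumption.

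**THEOREM 4.1.** *Let Assumptions 2.1–2.4 hold.*

(i) *The estimator $\hat f_1$ satisfies*

$$\sup_{\beta,\xi}\mathbb E[\{\hat f_1-f(x_0)\}^2|\mathbb X]\le\{1+o_p(1)\}R_n^{\rm lin}\le\{\tfrac54+o_p(1)\}R_n^{\rm all}.$$

(ii) *We have $R_n^{\rm lin}\asymp_pR_n^{\rm all}\asymp_p\delta_n^2$. The rate is also optimal unconditionally: for some $c>0$ and all large $n$, every oracle estimator has $\sup_{\beta\in\mathcal B}\Pr\{|\check f-f(x_0)|\ge c\delta_n\}\ge c$ under Gaussian errors.*

(iii) *In the regular case, $(nJ)^{4/(d+4)}R_n^{\rm lin}\xrightarrow{p}A_{d,L}$, where*

$$A_{d,L}=\sup\Big\{\frac{\phi(0)^2}{1+\int\phi^2}:\ \phi\in\Phi\text{ has compact support}\Big\}\in(0,\infty).$$

For intervals, the factor $5/4$ disappears. Let $\Delta_n$ be the infimum of all $\Delta=\Delta(\mathbb X)$ for which some oracle estimator satisfies

$$\Pr\{\pm(\check f-f(x_0))>\Delta\,|\,\mathbb X\}\le q$$

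for both signs and all $\beta\in\mathcal B$, under Gaussian errors. Thus $\Delta_n$ is the least half-length of an equal-tailed interval of level $1-2q$ whose length is fixed by the regressors. Nonlinear estimators are allowed.

**THEOREM 4.2.** *Let Assumptions 2.1–2.4 hold, and let $\epsilon>0$. Then $\Delta_n\asymp_p\delta_n$ and*

$$\sup_{\beta,\xi}\Pr\{|\hat\Delta/\Delta_n-1|>\epsilon\,|\,\mathbb X\}=o_p(1).$$

*Moreover, for both signs,*

$$\sup\Pr\{\pm(\hat f_2-f(x_0))>(1+\epsilon)\hat\Delta\,|\,\mathbb X\}\le q+o_p(1).$$

*The last supremum is over $\beta\in\mathcal B$ with Gaussian errors. If $J<\infty$, it extends to all error laws in Assumption 2.1.*

By monotone convergence, $\Lambda(\delta)/\delta^2\uparrow J$ as $\delta\downarrow0$. Hence $\delta_n\sim(nJ)^{-2/(d+4)}$ if $J<\infty$, and $\delta_n=o(n^{-2/(d+4)})$ otherwise. Under our assumptions, the usual $d$-dimensional rate is therefore optimal if and only if $J$ is finite.

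## 5. EXAMPLES

The gain over TK can be arbitrarily large even with compact support.

**Example 5.1.** Let $v$ be uniform on a bounded interval and independent of $w$, and let $w$ have a continuous positive density near zero. Let $\tau=\tau_0(v)$ be continuous, equal to one on the outer thirds of the interval, and equal to $\epsilon$ on a fixed subinterval of the middle third. Then $1/J=O(\epsilon^2)$.

A consistent linear combination of TK's estimators has variance factor (5), with $\pi$ in the span of $1$ and $e^{2rv}$ and $\int\pi\,d\nu=1$. All norms on this span are equivalent, so the integral of $\pi^2$ over the outer thirds is bounded away from zero. The variance of the best combination thus exceeds that of $\hat f_{\rm ll}$ by a factor of order at least $\epsilon^{-2}$.

With unbounded support the gain can be in the rate.

**Example 5.2.** Let $w$ be as before, and let $t$ be independent of $w$ with $\Pr(t>u)=(t_*/u)^\kappa$ for $u\ge t_*>0$. Let $\sigma=t^{r_\sigma}$ with $r_\sigma<r$, and put $\theta=\kappa/\{2(r-r_\sigma)\}$. Assumptions 2.2–2.4 hold, and $\nu\{\tau_0\le u\}$ is proportional to $u^{2\theta}$ for small $u$. Equation (2) gives the following orders.

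| Tail | $\Lambda(\delta)$ | Minimax rate $\delta_n$ |
|---|---|---|
| $\theta>1$ | $\delta^2$ | $n^{-2/(d+4)}$ |
| $\theta=1$ | $\delta^2\log(1/\delta)$ | $(n\log n)^{-2/(d+4)}$ |
| $\theta<1$ | $\delta^{2\theta}$ | $n^{-2/(d+4\theta)}$ |

The same estimator $\hat f_1$ attains all three without knowing $r$, $r_\sigma$, or $\kappa$. Axtell (2001) reports $\kappa$ close to one for U.S. firm sizes. With $d=1$, $r=1$, $r_\sigma=0$, and $\kappa=1$, the rate is $n^{-2/3}$.

The direct estimator gains nothing from the tail. For any deterministic bandwidth, its weights on the $Z_j(r)$ depend only on the directions. Given the directions, its mean squared error is thus that of a linear estimator in (1) with constant noise variance $\mathbb E\tau^2$. By Theorem 4.1(ii), the maximum of this error over $\mathcal B$ is at least of order $n^{-4/(d+4)}$.

## 6. DISCUSSION

TK ask how to remove the dependence on the numeraire. A choice of coordinates does this. Take $t=x'x_0/|x_0|^2$, and let $\zeta$ represent the projection of $x/|x_0|$ on the orthogonal complement of $x_0$ in an orthonormal basis. The class $\Phi$, the clusters, and the two subsamples are unchanged by orthogonal transformations of $w$. Hence $\hat f_1$ and $\hat f_2$ depend neither on the basis nor on the ordering of the regressors. The same holds for $\hat f_{\rm ll}$ with a radial kernel.

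TK instead average over numeraires. Their note 8 states that the component estimators are asymptotically uncorrelated, which would allow averaging to reduce the variance below their own bound. That statement is not correct, because all of the components smooth around the same ray. For example, take two regressors, $x_0=(1,1)'$, and projection weights. Within the window, $x_1/x_2=1+O(h)$ and $x_2/x_1-1=-(x_1/x_2-1)+O(h^2)$. The densities of the two ratios agree at one, and the kernel is continuous and symmetric. So the two leading terms in their equation (13) differ by $o_p(1)$, and the asymptotic correlation is one.

Our conditions do not contain TK's in every respect. Their limit theorems do not need $\sigma$ to be positive and continuous along the ray, nor the comparison of directions in Assumption 2.3. Section 4 treats $L$ as given, and we do not close the factor $5/4$ for squared error. Finally, the pilot estimators were designed for the asymptotic argument. We have not studied them by simulation and make no claim about small samples.

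## 7. CONCLUSION

Under Assumptions 2.1–2.4, the degree and the variance function can be learned well enough that the linear minimax risk for $f(x_0)$ is unaffected to first order. The asymptotic theory suggests the following guidelines.

(i) In the regular case, use estimated inverse variance weights. There is then no need to choose between the direct and projection based estimators.

(ii) If a curvature bound is available, use $\hat f_1$. It needs no bandwidth and attains the minimax rate whether or not $J$ is finite.

(iii) Do not trim very large observations merely to obtain a compact support. When their relative noise is small, they may determine the rate.

Whether similar results hold for estimators that also impose concavity and monotonicity is a question for future work.

## APPENDIX A: TECHNICAL DETAILS—PILOT ESTIMATORS

Assumptions 2.1–2.4 are maintained, $n$ is large, $a=a_n$, and $\delta=\delta_n$. The positive constants $c$ and $C$ may change from line to line but never depend on $n$, $\beta$, or the error law. In Appendixes A and B, all $o(\cdot)$ terms are uniform in $\beta$ and the error law.

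Because $\Lambda(1)u^2\le\Lambda(u)\le\nu(\mathbb R)$ for $u\le1$,

$$cn^{-1/d}\le a\le Cn^{-1/(d+4)}. \tag{A.1}$$

Thus any positive power of $a$ times any power of $\ell$ tends to zero, and $e^{-c\ell^2}$ is eventually smaller than any power of $a$. Also, $1/(2M)\le\beta(w)\le2M$ for $|w|\le2b$.

We use two elementary facts.

**(F1)** If $w=\sum\lambda_jw_j$ is a convex combination and $|w_j-w|\le g$, then $|\phi(w)-\sum\lambda_j\phi(w_j)|\le Lg^2/2$ for $\phi\in\Phi$. This follows by Taylor expansion at $w$.

**(F2)** Divide a cube into $3^d$ equal subcubes, and choose a point in each of the $2^d$ corner subcubes. Their convex hull contains the central subcube. Indeed, seen from a point of the central subcube, there is a chosen point in every closed orthant, so no linear form is strictly positive at all of them.

For a Borel set $D\subset\{|w|\le2b\}$, let

$$T(D)=\sum_{j:\,w_j\in D}\min(1,\delta^2/\tau_j^2).$$

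**LEMMA A.1.**

(i) *With probability tending to one, $|v_j|\le\ell^2/2$ whenever $|w_j|\le2b$.*

(ii) *$c\operatorname{vol}(D)/a^d\le\mathbb ET(D)\le C\operatorname{vol}(D)/a^d$, and $\operatorname{var}T(D)\le\mathbb ET(D)$.*

(iii) *If $J<\infty$, then $\int_{|v|>A}\tau^{-2}d\nu_w\to0$ as $A\to\infty$, uniformly for $w$ near zero. Moreover, $\min\{\tau_j:|w_j|\le Ha\}/\delta\xrightarrow{p}\infty$ for every fixed $H$.*

(iv) *In the regular case, suppose that $h\to0$, $nh^d\to\infty$, and $F$ is continuous with compact support. Then $(nh^d)^{-1}\sum_j\tau_j^{-2}F(w_j/h)\xrightarrow{p}J\int F$.*

**Proof.** Suppose that $G>0$ and $G(v)\le CG(v')$ whenever $|v-v'|\le2$. Apply Assumption 2.3 to unit intervals and sum. For small $|w|$, this shows that $\int G\,d\nu_w$ and $\int G\,d\nu$ are within constant factors of each other, and that

$$\int_{|v|>A}G\,d\nu_w\le C\int_{|v|\ge A-2}G\,d\nu.$$

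By Assumption 2.2, $\log\tau_0$ is uniformly continuous, and $\tau(v,w)/\tau_0(v)\to1$ uniformly as $w\to0$. So we may take $G=e^{c_0|v|}$, $G=\min(1,\delta^2/\tau_0^2)$, or $G=\tau_0^{-2}$, with constants free of $\delta$. The first choice bounds the failure probability in (i) by $Cne^{-c_0\ell^2/2}$. The second, together with (2), gives the mean in (ii). The variance bound holds because the summands are independent and lie in $[0,1]$. The third choice gives the first claim of (iii).

For fixed $A$, the probability that some $j$ has $|w_j|\le Ha$ and $\tau_j\le A\delta$ is at most

$$CH^dA^2\,na^d\delta^2\sup_{|w|\le Ha}\int_{\tau\le A\delta}\tau^{-2}\,d\nu_w.$$

This tends to zero, because $na^d\delta^2$ is bounded and $\tau$ is bounded away from zero for bounded $v$ and small $|w|$.

For (iv), first multiply $\tau^{-2}$ by a continuous, compactly supported cutoff in $v$. The mean of the resulting sum converges by weak continuity of $\nu_w$, and its variance is $O(1/(nh^d))$. Part (iii) allows the cutoff to be removed. ∎

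Let $s_k=\tau_0(k/\ell)$ and $p_k=\nu\{|v-k/\ell|\le2/\ell\}$. Because $2C_0b\le1/\ell$, we have, uniformly in $k$ and $|w|\le2b$,

$$\nu_w(I_k)\le C_0p_k\le C_0^2\nu_w(A_k),\qquad\tau(v,w)=\{1+o(1)\}s_k\quad(v\in A_k). \tag{A.2}$$

Put $\alpha=d/\{4(d+1)(2^d+1)\}$. Call cell $k$ *rich* if $na^dp_k\ge a^\alpha$. There are $O(\ell^3)$ cells, so

$$na^d\sum_{k\text{ not rich}}p_k\le C\ell^3a^\alpha\to0. \tag{A.3}$$

**LEMMA A.2.** *Let $P_{kk'}=na^d\min(p_k,p_{k'})$. With probability tending to one, every pair of rich cells $k,k'$, equal or not, has a grid value $g\le a^{1+\alpha}$ for which*

$$N(k,k',g)\ge a^{-d/2}\max(1,P_{kk'}).$$

**Proof.** Write $P=P_{kk'}$. Let $g$ be the largest power of $1/2$ not exceeding $a^{1+\alpha}\max(1,P)^{-1/d}$. It belongs to the grid by (A.1) and the bound $P\le Cn$. The pilot region contains at least $c(b/g)^d\ge cb^da^{-d}\max(1,P)$ disjoint cubes of diameter $g$.

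Call a cube good if its central subcube contains an observation with $v\in A_k$ and each corner subcube contains one with $v\in A_{k'}$. By (F2) and Carathéodory's theorem, a good cube contains a cluster.

Use only the first $\Pi$ observations, where $\Pi$ is an independent Poisson variable with mean $n/2$. We have $\Pr(\Pi>n)\le e^{-cn}$, and adding observations cannot spoil a good cube. In the Poisson sample, counts in disjoint sets are independent. By (A.2), each of the $2^d+1$ required counts has mean at least $cP(g/a)^d\ge ca^{\alpha(d+1)}$. Hence the cubes are good independently, each with probability at least $ca^{d/4}$.

By Chernoff's inequality, at least $cb^da^{-3d/4}\max(1,P)$ cubes are good, except with probability at most $\exp(-a^{-d/2})$. Choose one cluster in each good cube. A maximal disjoint family must meet all of these, and each of its members meets at most $d+2$ of them. This gives the bound. A union bound over the $O(\ell^6)$ pairs finishes the proof. ∎

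**LEMMA A.3.** *Let $\eta=\delta a^{\alpha/2}$. Suppose that $\mathbb X$ satisfies the conclusions of Lemmas A.1(i) and A.2. There is an event $\mathcal G$, determined by $\mathbb X$ and the pilot responses, with $\Pr(\mathcal G|\mathbb X)\ge1-e^{-c\ell^2}$, on which*

(i) *$|\hat r-r|\le\delta a^\alpha$;*

(ii) *$\tau_j\le\{1+o(1)\}\hat\tau_j+\eta$ for all $j\in\mathcal E$;*

(iii) *$\hat\tau_j\le\{1+o(1)\}\tau_j+\eta$ for all $j\in\mathcal E$ in rich cells.*

*The $o(1)$ terms are deterministic and uniform in $j$.*

**Proof.** All probabilities are conditional on $\mathbb X$. The blocks of a given triple are independent. Each use of Hoeffding's inequality below has failure probability at most $e^{-cK}$, which survives a union bound over the $O(\ell^8)$ triples.

*Step 1: the true degree is accepted.* Fix a usable triple. At $r'=r$, (F1) shows that $(1+\ell g^2)U_l-W_l$ has mean at least $\ell g^2/(2M)-Lg^2/2\ge0$. Its centered part is an average of at least $K$ independent terms.

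Put $\varsigma^2=(1+\ell g^2)^2s_k^2+s_{k'}^2$. Because $1/(d+1)\le\sum\lambda_j^2\le1$, each term has variance between $c\varsigma^2$ and $C\varsigma^2$. Its absolute moment of order $2+\gamma$ is at most $C\varsigma^{2+\gamma}$. By Lyapunov's theorem, the first inequality in (3) holds with probability at least $0.4$, uniformly over blocks and triples. The same argument applies to the second. Hoeffding's inequality now shows that $r$ is accepted.

*Step 2: an informative triple exists.* By Assumption 2.3, the part of $\nu$ outside the cells contributes $o(1)$ to the identity $na^d\Lambda(\delta)=1$. Hence some $k$ satisfies

$$na^d\nu(I_k)\min(1,\delta^2/s_k^2)\ge c\ell^{-3}.$$

In particular $\nu(I_k)\ge n^{-2}$, so the moment condition gives $|k|\le C\ell^2$. Apply Assumption 2.4 at $u=k/\ell$, and cover the set on its right side by $O(\ell)$ cells. This yields a cell $k'$ with

$$c_1\le|k-k'|/\ell\le C_1+1,\qquad\nu(I_{k'})\ge c\,\nu(I_k)/\ell.$$

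Therefore $P_{kk'}\ge c\ell^{-4}\max(1,s_k^2/\delta^2)$, both cells are rich, and $s_{k'}\le Cs_k$. Lemma A.2 supplies a usable triple with $g\le a^{1+\alpha}$ whose block size $N_0$ satisfies

$$s_k/\sqrt{N_0}\le C\delta a^{d/4}\ell^3.$$

*Step 3: distant values are rejected.* Use the triple from Step 2. Let $u=(k+k')/(2\ell)$ and $\mu=r-r'$. Multiplying $U_l$ and $W_l$ by $e^{-\mu u}$ does not affect (3). It replaces each $Z_j(r')$ by

$$e^{\mu(v_j-u)}\{\beta(w_j)+\tau_j\xi_j\}.$$

Here $c_1/3\le|v_j-u|\le C$, and apexes and base points lie on opposite sides of $u$.

Let $Y(\mu)$ be the noise part of either rescaled block average. Then

$$\mathbb E\sup_{|\mu|\le2\bar r}|Y(\mu)|\le\mathbb E|Y(0)|+\int_{-2\bar r}^{2\bar r}\mathbb E|Y'(\mu)|\,d\mu\le Cs_k/\sqrt{N_0}.$$

By Markov's inequality, both suprema are at most $C\delta a^{d/4}\ell^3$ with probability at least $0.9$. By Hoeffding's inequality, this occurs in more than $3K/4$ blocks.

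Suppose that $\mu(k-k')>0$. The factors $e^{\mu(v_j-u)}$ are then at least $1+c_1|\mu|/3$ at apexes and at most one at base points. Use (F1) and $1/(2M)\le\beta\le2M$. In each of the blocks just described, the rescaled averages satisfy

$$U_l-(1+\ell g^2)W_l\ge c|\mu|-C(\ell\delta a^{2\alpha}+\delta a^{d/4}\ell^3).$$

Because $\alpha<d/4$, this is positive whenever $|\mu|>\delta a^\alpha$. All such $r'$ are therefore rejected. If $\mu(k-k')<0$, interchange $U_l$ and $W_l$. With Step 1, this proves (i).

*Step 4: the noise levels.* Fix a usable triple $(k,k,g)$. When (i) holds, the contrast (4) is the sum of three terms:

- a curvature term, of absolute value at most $Lg^2/2$;
- a centered noise term that does not involve $\hat r$, with variance $\{1+o(1)\}s_k^2$ and absolute moment of order $2+\gamma$ at most $Cs_k^{2+\gamma}$;
- the effect of replacing $r$ by $\hat r$, which is at most $C\ell^2\delta a^\alpha(1+s_k\sum|\xi_j|)$, where the sum runs over the cluster.

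Apply the weak law for uniformly integrable arrays to the squared noise terms, and Markov's inequality to $\sum|\xi_j|$. With probability at least $0.9$, a block has root mean square noise $\{1+o(1)\}s_k$, and its root mean square of $\sum|\xi_j|$ is at most $C$. These events do not involve $\hat r$, so Hoeffding's inequality shows that they occur in more than half of the blocks. The triangle inequality then gives

$$|\hat s_k-\ell g^2-s_k|\le o(1)s_k+Lg^2/2+o(\eta).$$

Since $\ell\ge L$, this and (A.2) prove (ii), which is trivial when $\hat\tau_j=\infty$. For a rich cell, the selected $g$ is at most $a^{1+\alpha}$ by Lemma A.2. Then $\ell g^2=o(\eta)$, and (iii) follows. ∎

## APPENDIX B: TECHNICAL DETAILS—MINIMAX ESTIMATORS

Define $V$, $Q_1$, and $Q_2$ as in Section 4, with $\tau_j$ in place of $\hat\tau_j$. We treat the two criteria together and drop the subscript. Each is a norm of the pair $(B,V)$. For nonnegative arguments, the dual norm $Q^*(u_1,u_2)$ is $(u_1^2+u_2^2)^{1/2}$ for the first and $\max(u_1,u_2/z)$ for the second.

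For a large integer $m$, let

$$\mathcal W=\{j:|w_j|\le m^3a\},\qquad\|\phi\|^2=\sum_{j\in\mathcal W}\frac{\phi(w_j)^2}{\tau_j^2},\qquad S=\sup_{\phi\in\Phi}\frac{\phi(0)}{Q^*(1,\|\phi\|)}.$$

Constants written $C_m$ may depend on $m$, whereas $c$ and $C$ do not. The next lemma shows that the oracle needs only the observations in $\mathcal W$, with weights of bounded absolute sum.

**LEMMA B.1.** *For each large $m$ and all large $n$, the following hold on an event determined by $\mathbb X$ with probability at least $1-C/m$.*

(i) *$cm^{-2}\delta\le S\le Cm^4\delta$.*

(ii) *All observations in $\mathcal W$ lie in rich cells. There are weights $\omega^*$ supported on $\mathcal W$ with $Q(\omega^*)\le S$ and $\sum|\omega_j^*|\le C_m$.*

(iii) *There is a $\phi^*\in\Phi$, vanishing for $|w|\ge m^3a/2$, with $|\phi^*|\le C_m\delta$, $|\nabla\phi^*|\le C_ma$, and*

$$\phi^*(0)/Q^*(1,\|\phi^*\|)\ge(1-C/m)S.$$

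**Proof.** Tile $\mathbb R^d$ by cubes of side $m^2a$. Call $j\in\mathcal W$ *precise* if $\tau_j\le\delta$. We require the following.

- (E1) Every tile $D$ inside $\{|w|\le m^3a\}$ has $T(D)\ge1$.
- (E2) $T\{|w|\le a/m\}<1$.
- (E3) $T\{|w|\le m^3a\}\le m^{3d+1}$.
- (E4) For each precise $j$, the other observations contribute less than one to $T\{|w-w_j|\le a/m^4\}$.
- (E5) Every observation in $\mathcal W$ lies in a rich cell.

There are at most $(2m)^d$ tiles in (E1). By Lemma A.1(ii) and Chebyshev's inequality, each fails with probability at most $Cm^{-2d}$. Markov's inequality bounds the failure probabilities of (E2) and (E3) by $Cm^{-d}$ and $C/m$. By independence, the sum over precise $j$ of the contributions in (E4) has mean at most $Cm^{3d}m^{-4d}$. Finally, (E5) fails with probability $o(1)$ by Lemma A.1(i), (A.2), and (A.3).

Assume (E1)–(E5). Fix a smooth $\chi$ supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$.

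*Step 1: the size of $S$.* Let $\phi\in\Phi$. Each tile in (E1) has $\sum\tau_j^{-2}\ge\delta^{-2}$, so it contains an observation with $|\phi(w_j)|\le\delta\|\phi\|$. Apply (F2) and (F1) to such observations in the tiles diagonally adjacent to the one containing $w$. This gives

$$|\phi(w)|\le\delta\|\phi\|+Cm^4\delta\qquad(|w|\le3m^3a/4). \tag{B.1}$$

Taking $w=0$ proves the upper bound in (i). For small $c$, the bump

$$\phi_0(w)=cm^{-2}\delta\,\chi(mw/a) \tag{B.2}$$

belongs to $\Phi$. No term in (E2) is capped at one, so $\sum\delta^2/\tau_j^2<1$ over the support of $\phi_0$. Hence $\|\phi_0\|\le C$, which proves the lower bound.

*Step 2: existence of weights.* This is the standard duality argument. For every $C^2$ function with bounded Hessian,

$$|\phi(0)|\le S\,Q^*(\sup|\nabla^2\phi|/L,\ \|\phi\|).$$

If the Hessian is nonzero, this follows by rescaling $\phi$. If $\phi$ is affine, apply the definition of $S$ to arbitrarily large multiples of $\phi$.

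Thus $\phi(0)$ is a linear functional of the pair $(\nabla^2\phi/L,\{\phi(w_j)/\tau_j\}_{j\in\mathcal W})$, with norm at most $S$. By the Hahn–Banach theorem it extends, with the same norm, to the product of the bounded continuous matrix functions and $\mathbb R^{\mathcal W}$. Hence

$$\phi(0)=\Psi(\nabla^2\phi/L)+\sum_{j\in\mathcal W}\omega_j^*\phi(w_j),$$

where the pair $(\|\Psi\|_{\rm op},V(\omega^*))$ has $Q$-norm at most $S$. Since $B(\omega^*)\le\|\Psi\|_{\rm op}$, we obtain $Q(\omega^*)\le S$.

*Step 3: the weights have bounded absolute sum.* By the Cauchy–Schwarz inequality and (E3), the observations that are not precise contribute at most $V(\omega^*)m^{(3d+1)/2}/\delta\le C_m$ to $\sum|\omega_j^*|$.

For a precise $j$, take $\phi_j(w)=cm^{-8}\delta\,\chi\{m^4(w-w_j)/a\}\in\Phi$. By (E2) we have $|w_j|>a/m$, so $\phi_j(0)=0$. By (E4),

$$cm^{-8}\delta\,|\omega_j^*|\le B(\omega^*)+V(\omega^*)\Big\{\sum_{i\ne j}\phi_j(w_i)^2/\tau_i^2\Big\}^{1/2}\le CS.$$

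So $|\omega_j^*|\le C_m$. By (E3) there are at most $m^{3d+1}$ precise observations. This proves (ii).

*Step 4: localization.* Choose $\phi\in\Phi$ whose ratio in the definition of $S$ is at least $(1-1/m)S$. If $\|\phi\|>m$, replace $\phi$ by $m\phi/\|\phi\|$. For $m\ge z$, this multiplies the ratio by at least $m/(1+m^2)^{1/2}$. So we may assume that $\|\phi\|\le m$ and that the ratio is at least $(1-2/m)S$.

By (B.1), $|\phi|\le Cm^4\delta$ on $\{|w|\le3m^3a/4\}$. A Taylor expansion with step $m^2a$ then gives $|\nabla\phi|\le Cm^2a$ on $\{|w|\le m^3a/2\}$. The Hessian of $\chi\{2w/(m^3a)\}\phi(w)$ therefore has norm at most

$$L+C\frac{m^2a}{m^3a}+C\frac{m^4\delta}{m^6a^2}\le L(1+C/m).$$

Divide this product by $1+C/m$ to obtain $\phi^*$. Since $\|\phi^*\|\le\|\phi\|$, part (iii) follows. ∎

Let $\rho=(R_n^{\rm lin})^{1/2}$ for the first criterion and $\rho=\Delta_n$ for the second.

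**LEMMA B.2.** *On the event of Lemma B.1, every weight vector $\omega$ satisfies*

$$(1-C/m)S\le\rho\le Q(\omega).$$

*In particular, $\rho\le S$. For the first criterion, also $R_n^{\rm all}\ge\frac45(1-C/m)^2S^2$.*

**Proof.** The upper bound follows by using the oracle estimator $\sum\omega_jZ_j(r)$.

For the lower bounds, note that $\beta_u=1+u\phi^*$ belongs to $\mathcal B$ for $|u|\le1$. Consider an affine estimator that gives weight $\omega_j$ to $Z_j(r)$. Its average risk at $u=\pm1$ is at least

$$\Big\{\sum_{j\in\mathcal W}\omega_j\phi^*(w_j)-\phi^*(0)\Big\}^2+\sum_{j\in\mathcal W}\omega_j^2\tau_j^2\ \ge\ \frac{\phi^*(0)^2}{1+\|\phi^*\|^2},$$

by the Cauchy–Schwarz inequality. This proves the bound for $R_n^{\rm lin}$.

With Gaussian errors, sufficiency reduces the family $\{\beta_u\}$ to one $\mathrm N(u\|\phi^*\|,1)$ observation. We use the following result of Donoho, Liu, and MacGibbon (1990); see also Donoho (1994). The minimax squared error risk for the mean of a unit variance normal observation, when the mean lies in $[-A,A]$, is at least $\frac45A^2/(1+A^2)$. Rescaling gives

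$$R_n^{\rm all}\ge\tfrac45\,\phi^*(0)^2/(1+\|\phi^*\|^2).$$

This inequality is immediate if $\|\phi^*\|=0$.

For the second criterion, put $\phi^\circ=\phi^*/\max(1,\|\phi^*\|/z)$. Then

$$\|\phi^\circ\|\le z,\qquad\phi^\circ(0)\ge(1-C/m)S. \tag{B.3}$$

Suppose that $\check f$ meets the definition of $\Delta_n$ with some $\Delta<\phi^\circ(0)$. Choose $u\in(0,1)$ with $u\phi^\circ(0)>\Delta$. Test $1-u\phi^\circ$ against $1+u\phi^\circ$ by rejecting when $\check f>1$. Both error probabilities are at most $q$. By the Neyman–Pearson lemma, their sum is at least $2\Pr\{\mathrm N(0,1)>uz\}>2q$, a contradiction. Hence $\Delta_n\ge\phi^\circ(0)$. ∎

**LEMMA B.3.** *Fix $m$. On the events of Lemmas A.3 and B.1, both $Q(\hat\omega)$ and $\hat Q(\hat\omega)$ lie between $\{1-C/m-o(1)\}S$ and $\{1+o(1)\}S$. Given $\mathbb X$ and the pilot responses, $\sum\hat\omega_jZ_j(\hat r)$ has absolute bias at most $B(\hat\omega)+o(\delta)$ and standard deviation $\{1+o(1)\}V(\hat\omega)$.*

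**Proof.** The weights $\omega^*$ are feasible for large $n$. Use Lemma A.3(ii) and (iii), Minkowski's inequality, and $\ell\eta=o(\delta)$. These give

$$V(\hat\omega)\le\{1+o(1)\}\hat V(\hat\omega)+o(\delta),\qquad\hat V(\omega^*)\le\{1+o(1)\}V(\omega^*)+o(\delta).$$

The same inequalities hold with $Q$ and $\hat Q$ in place of $V$ and $\hat V$. For fixed $m$ we have $\delta=O(S)$. The first claim now follows from

$$(1-C/m)S\le Q(\hat\omega),\qquad\hat Q(\hat\omega)\le\hat Q(\omega^*),\qquad Q(\omega^*)\le S.$$

Next, for $j\in\mathcal E$,

$$Z_j(\hat r)=e^{(r-\hat r)v_j}\{\beta(w_j)+\tau_j\xi_j\},\qquad|e^{(r-\hat r)v_j}-1|\le C\ell^2\delta a^\alpha. \tag{B.4}$$

Given $\mathbb X$, the errors in $\mathcal E$ are independent of the pilot responses, and hence of $\hat r$ and $\hat\omega$. The additional bias due to $\hat r$ is at most $C\ell^3\delta a^\alpha=o(\delta)$. The claim about the standard deviation follows from (B.4). ∎

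**Proof of Theorem 4.1.** (i) Fix $m$, and let $\mathbb X$ satisfy the conclusions of Lemmas A.1(i), A.2, and B.1. Truncation cannot increase the error once $\ell\ge M$. By Lemma B.3, the event $\mathcal G$ contributes at most $\{1+o(1)\}S^2$ to the conditional mean squared error. Its complement contributes at most $4\ell^2e^{-c\ell^2}=o(\delta^2)$. By Lemma B.2,

$$(1-C/m)^2S^2\le R_n^{\rm lin}\le S^2\le\tfrac54(1-C/m)^{-2}R_n^{\rm all}.$$

These statements hold with probability at least $1-C/m-o(1)$. Let $n\to\infty$ and then $m\to\infty$.

(ii) The orders follow from the last display, $R_n^{\rm all}\le R_n^{\rm lin}$, and Lemma B.1(i). For the unconditional bound, fix $m$ so large that (E2) has probability at least $1/2$. The functions $1\pm\phi_0$, with $\phi_0$ as in (B.2), are nonrandom members of $\mathcal B$. On (E2) we have $\|\phi_0\|\le C$, so any test between them has a sum of conditional error probabilities bounded away from zero. Apply this to the test $\check f>1$. Whenever that test errs, $|\check f-f(x_0)|\ge\phi_0(0)$, which is a fixed multiple of $\delta$.

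(iii) Here $na^d\delta^2J\to1$. Let $\varphi\in\Phi$ have compact support, and put $\phi(w)=\delta\varphi(w/a)$, which also belongs to $\Phi$. Lemma A.1(iv) with $h=a$ gives

$$\sum_j\phi(w_j)^2/\tau_j^2\xrightarrow{p}\int\varphi^2. \tag{B.5}$$

The argument for affine estimators in Lemma B.2 yields

$$R_n^{\rm lin}/\delta^2\ge\varphi(0)^2\Big/\Big(1+\int\varphi^2\Big)+o_p(1).$$

This proves the lower bound. With (ii), it also shows that $A_{d,L}<\infty$.

For fixed $m$, the functions $\phi^*(a\,\cdot)/\delta$ lie in a uniformly bounded, uniformly Lipschitz class with common compact support. That class is totally bounded in the supremum norm. By (E3) and Lemma A.1(iii), $\sum_{j\in\mathcal W}\delta^2/\tau_j^2\le C_m$ outside an event of vanishing probability. A finite net therefore makes (B.5) uniform over the class. Lemma B.1(iii) now gives $(1-C/m)^2S^2/\delta^2\le A_{d,L}+o_p(1)$. Use $R_n^{\rm lin}\le S^2$ and $\delta^2\sim(nJ)^{-4/(d+4)}$, and let $m\to\infty$. ∎

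**Proof of Theorem 4.2.** The order of $\Delta_n$ and the consistency of $\hat\Delta$ follow from Lemmas B.1–B.3 on letting $n\to\infty$ and then $m\to\infty$.

For coverage, condition on $\mathbb X$ and the pilot responses, and work on the events of Lemma B.3. Write $B=B(\hat\omega)$ and $V=V(\hat\omega)$. Let $Y$ be the centered part of $\sum\hat\omega_jZ_j(\hat r)$. If $m$ is large relative to $1/\epsilon$, then for large $n$,

$$(1+\epsilon)\hat\Delta\ge|\text{bias}|+z\operatorname{sd}(Y)+\epsilon S/2.$$

Truncation cannot increase either one-sided error. So it suffices to bound

$$\Pr\{\pm Y>z\operatorname{sd}(Y)+\epsilon S/2\}. \tag{B.6}$$

With Gaussian errors this is at most $q$.

Now let $J<\infty$, and allow any error law in Assumption 2.1. Take $\phi^\circ$ from (B.3). By Lemmas A.1(iii) and B.1(iii), we have $\max_j|\phi^\circ(w_j)|/\tau_j\le1/m$ outside a design event of vanishing probability. For each $j$, the definition of $B$ and the Cauchy–Schwarz inequality give

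$$(1-C/m)S\le\phi^\circ(0)\le B+z(V^2-\hat\omega_j^2\tau_j^2)^{1/2}+\frac Vm\le Q(\hat\omega)-\frac{z\,\hat\omega_j^2\tau_j^2}{2V}+\frac Vm.$$

Here $V>0$, because $B<\infty$ forces $\sum\hat\omega_j=1$. Since $Q(\hat\omega)\le\{1+o(1)\}S$ and $V\le CS$, it follows that $\max_j\hat\omega_j^2\tau_j^2\le CS^2/m$.

If $V\le m^{-1/4}S$, Chebyshev's inequality bounds (B.6) by $C\epsilon^{-2}m^{-1/2}$. Otherwise $\max_j\hat\omega_j^2\tau_j^2/V^2\le Cm^{-1/2}$, so the Lyapunov ratio of $Y$ is at most $Cm^{-\gamma/4}$. Lyapunov's theorem then bounds (B.6) by $q$ plus a quantity that tends to zero as $m\to\infty$, uniformly in the error law. Let $n\to\infty$ and then $m\to\infty$. ∎

## APPENDIX C: TECHNICAL DETAILS—THE LOCAL LINEAR ESTIMATOR

**Proof of Theorem 3.1.** Write $N_h=nh^d$ and $u_j=w_j/h$. Sums and maxima run over the observations with $u_j$ in the support of $\mathcal K$. Because $J<\infty$, we have $h=O(a)$ and $N_h\delta^2=O(1)$.

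Put $\vartheta_j=\tau_j^2/\hat\tau_j^2$. By Lemmas A.1(iii) and A.3, with probability tending to one, all $\vartheta_j\le2$, and $\vartheta_j\to1$ uniformly over observations in rich cells.

Consider the contribution of the remaining observations to $N_h^{-1}\sum\tau_j^{-2}$. For fixed $A$, those with $|v_j|\le A$ contribute $o_p(1)$, by (A.2), (A.3), and $na^d\ge c$. By Lemma A.1(iii), those with $|v_j|>A$ contribute an amount whose mean is arbitrarily small for large $A$. The whole sum is $O_p(1)$. Consequently,

$$N_h^{-1}\sum\tau_j^{-2}|\vartheta_j-1|\xrightarrow{p}0. \tag{C.1}$$

The same split at $|v|=A$ shows that $\max_j\tau_j^{-2}/N_h\xrightarrow{p}0$.

By (C.1) and Lemma A.1(iv),

$$\hat\Gamma=N_h^{-1}\sum\vartheta_j\tau_j^{-2}\mathcal K(u_j)\bar u_j\bar u_j'\xrightarrow{p}J\Gamma_1.$$

The normal equations, a Taylor expansion of $\beta$, and (B.4) give

$$\begin{bmatrix}\hat f_{\rm ll}-\beta(0)\\ h\{\widehat{\nabla\beta}-\nabla\beta(0)\}\end{bmatrix}=\hat\Gamma^{-1}\frac1{N_h}\sum\frac{\vartheta_j}{\tau_j^2}\mathcal K(u_j)\bar u_j\Big\{\frac{h^2}2u_j'\nabla^2\beta(0)u_j+o(h^2)+o(\delta)+e^{(r-\hat r)v_j}\tau_j\xi_j\Big\}$$

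on $\mathcal G$, with remainders uniform in $j$. The remainders contribute $o_p(N_h^{-1/2})$. The quadratic term contributes

$$\frac{h^2}2\Gamma_1^{-1}\int\bar u\,u'\nabla^2\beta(0)u\,\mathcal K(u)\,du+o_p(h^2).$$

By symmetry of $\mathcal K$, the leading term is the stated bias.

It remains to treat the noise. Condition on $\mathbb X$ and the pilot responses. Replacing $\vartheta_je^{(r-\hat r)v_j}$ by one changes the normalized noise sum by a centered term. By (C.1) and (B.4), the conditional variance of that term is $o_p(1)$. We are left with

$$N_h^{-1/2}\sum\tau_j^{-1}\mathcal K(u_j)\bar u_j\xi_j.$$

Given $\mathbb X$, its covariance converges in probability to $J\Gamma_2$ by Lemma A.1(iv). Its Lyapunov sum is at most $O_p(1)(\max_j\tau_j^{-2}/N_h)^{\gamma/2}=o_p(1)$. The conditional central limit theorem and the Cramér–Wold device give the limit $\mathrm N(0,J\Gamma_2)$. Slutsky's theorem completes the proof. ∎
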